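# Reachability in Arbitrary Classes of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachability problem asks whether a neural network maps some point of one given polyhedron into another. It is NP-complete and stays so under many restrictions. However, the known reductions construct their own networks, which leaves open that some other expressive class of networks is easy to verify. We treat all classes at once, using a single invariant that we call the rank of a network. For ReLU networks of size $s$, depth $L$ and rank $\kappa$, reachability is decidable in time $s^{O(\kappa L)}$, up to a polynomial in the size of the specifications. Conversely, *every* network with one hidden layer encodes all 3SAT formulas with $\lfloor \kappa/4\rfloor$ variables through the choice of specifications alone. The proof uses the higher-dimensional Sylvester–Gallai theorem. The same holds with $\Omega(\kappa)$ variables at every fixed depth, for all weights and almost all biases. Hence, under the non-uniform exponential time hypothesis, an arbitrary class of such networks can be verified in quasi-polynomial time if and only if its networks have quasi-polynomially many linear pieces. We extend this to box specifications, for classes closed under changes of input coordinates, and to all ReLU networks of polylogarithmic depth when specifications may mention hidden nodes.

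**Keywords:** neural network verification, computational complexity, dichotomy theorems, linear regions

## 1. Introduction

Neural networks (NN) make decisions in settings where a wrong output is costly, and testing cannot exclude such outputs. Their formal verification rests on the reachability problem REACH: given an NN and two conjunctions of linear inequalities, is there an input that satisfies the first and whose output satisfies the second? Complete verifiers such as Reluplex [13] solve it by case distinctions over the linear pieces of the network, and they scale poorly.

REACH is NP-complete [13, 19]. This need not be the last word, because the designer of a network chooses the class from which it is taken. A single class that is both expressive and efficiently verifiable would be enough. Sälzer and Lange [19] examined the natural candidates. They proved NP-hardness for one hidden layer and one output, for ReLU nodes with a single input, and for networks with very few different weights. They concluded that a non-trivial, practically relevant class with a polynomial reachability problem is unlikely to be found.

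Later work has excluded further candidates. Wurm [22] extended NP-hardness to a wide range of activations. Froese, Grillo and Skutella [5] proved hardness for every fixed input set with non-empty interior. Froese, Grillo, Hertrich and Stargalla [4] proved W[1]-hardness with respect to the input dimension. Bournez et al. [2] obtained NP-hardness at width four, and Soltanalian [21] showed that some hard networks remain hard after random noise is added to their parameters. On the positive side, REACH is polynomial if the number of ReLU nodes is bounded [19], or if both input dimension and depth are bounded [3, 4].

All of these lower bounds build the network from the instance to be encoded. Each therefore speaks only about classes that contain its own gadgets, and a list of such results cannot show that no good class has been overlooked. For this one needs a reduction that is handed an arbitrary network and may not change it.

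We give such a reduction in Section 3, together with a complementary algorithm. Both are governed by the *rank* of a network, the largest number of independent directions in which its function bends at a single point. The algorithm runs in time $s^{O(\kappa L)}$ on networks of size $s$, depth $L$ and rank $\kappa$, whatever their input dimension. It covers both polynomial cases mentioned above. The reduction shows that the discretisation gadgets of [19] need not be built, because they are already there. Every network with one hidden layer and rank $\kappa$ computes, on a suitable slice of its input space, exactly the sum of $\lfloor\kappa/4\rfloor$ such gadgets. We find this slice with Hansen's generalisation of the Sylvester–Gallai theorem [12]. At depth $L$ we obtain $\lfloor\kappa/(4(2^L-1))\rfloor$ gadgets, provided that the network is *regular*. For every choice of weights, almost all choices of biases give a regular network.

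The outcome is Theorem 3.17. For any class of regular networks of bounded depth, and assuming the non-uniform exponential time hypothesis, three properties are equivalent: REACH is solvable in quasi-polynomial time, the rank is polylogarithmic, and the number of linear pieces is quasi-polynomial. On this scale, a restriction of architecture, weights or training can make REACH tractable only by making the number of linear pieces small. The model for a statement of this kind is the classification of constraint satisfaction problems by treewidth, due to Grohe [10] and Marx [15]. We know of no published classification of REACH for arbitrary classes of networks.

Section 4 varies the specifications. The classification persists for simple specifications, which describe boxes, if the class is closed under changes of input coordinates. If specifications may mention hidden nodes, an analogous classification holds without regularity and up to polylogarithmic depth. Section 5 discusses what remains open.

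## 2. Preliminaries

We use the model of [19] with ReLU and identity activations. A *neural network* $N$ is a layered graph computing a function $\mathbb R^n\to\mathbb R^m$, also denoted by $N$. Each non-input node $v$ forms an affine combination $z_v$ of the values in the previous layer, with rational *weights* and a rational *bias*. Its value is $\mathrm{ReLU}(z_v)=\max(0,z_v)$ if it is a *ReLU node*, and $z_v$ if it is an *identity node*.

The *depth* $L\ge1$ is the number of layers that contain ReLU nodes. We number only these layers, and write $\mathrm{lay}(v)\in\{1,\dots,L\}$ for the layer of a ReLU node $v$. A network with one hidden ReLU layer and identity outputs thus has depth one. The *size* $s=|N|$ is the length of the binary encoding of $N$. A rational number, vector or affine map is *small* if its encoding length is bounded by a polynomial in $s$. These polynomials never depend on $N$.

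A *specification* is a conjunction of non-strict linear inequalities with rational coefficients. It is *simple* if each inequality contains one variable only. An instance $(N,\varphi_{\rm in},\varphi_{\rm out})$ of REACH is positive if it has a *solution*, that is, an $x$ such that $\varphi_{\rm in}(x)$ and $\varphi_{\rm out}(N(x))$ hold. REACH is in NP, and positive instances have solutions of polynomial size [19, Section 3.1]. For a set $\mathcal C$ of networks, REACH$(\mathcal C)$ is the problem under the promise that $N\in\mathcal C$. We also use that rational systems of strict and non-strict linear inequalities can be solved in polynomial time [20].

A *pattern* $\sigma$ assigns a sign $\sigma_v\in\{-1,0,1\}$ to each ReLU node. The pattern of an input $x$ consists of the signs of the $z_v(x)$, and the *cell* $C_\sigma$ is the set of inputs with pattern $\sigma$. Replace the activation of each ReLU node $v$ by the identity if $\sigma_v=1$, and by the zero function otherwise. This turns $z_v$ and $N$ into small affine maps $z_v^\sigma$ and $N^\sigma$. By induction over the layers, $C_\sigma$ is the solution set of the linear system $\operatorname{sign} z_v^\sigma(x)=\sigma_v$, and $N=N^\sigma$ on $C_\sigma$.

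A non-empty cell is open exactly if $z_v^\sigma$ is the zero function whenever $\sigma_v=0$. We call such cells *activation regions*. A point that avoids the zero sets of all non-zero functions $z_v^\sigma$ lies in an activation region, so the union of these regions is dense.

Write $\tau\preceq\sigma$ if $\tau_v\in\{0,\sigma_v\}$ for all $v$. If $C_\sigma\ne\emptyset$ and $x$ has pattern $\tau$, then
$$x\in\overline{C_\sigma}\iff\tau\preceq\sigma. \tag{1}$$
The forward direction is continuity. Conversely, $\tau\preceq\sigma$ gives $z_v^\sigma(x)=z_v(x)$ by induction over the layers. The open segment from $x$ to any point of $C_\sigma$ then lies in $C_\sigma$.

Nodes with proportional inputs can be merged by means of the identity
$$\mathrm{ReLU}(\lambda t)=|\lambda|\,\mathrm{ReLU}(t)+\min(\lambda,0)\,t. \tag{2}$$

*Polylogarithmic* means $(\log s)^{O(1)}$ and *quasi-polynomial* means $2^{(\log s)^{O(1)}}$, with logarithms to base 2. We use the *non-uniform exponential time hypothesis* (non-uniform ETH) in the following form: there is $\delta>0$ such that, for all sufficiently large $q$, every Boolean circuit deciding 3SAT on $q$ variables has size at least $2^{\delta q}$. Results that do not mention it are unconditional.

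## 3. The complexity of REACH is governed by the rank

**Definition 3.1.** An affine map $f$ is a *piece* of $N$ if the set $\{x: N(x)=f(x)\}$ has non-empty interior. Let $R_f$ be the closure of this interior, and let $I(x)=\{f: x\in R_f\}$. Let $W(x)\subseteq\mathbb R^n$ be spanned by the rows of the matrices $Df-Df'$ with $f,f'\in I(x)$, where $Df$ is the linear part of $f$. The *rank* of $N$ is $\operatorname{rk}N=\max_x\dim W(x)$.

The pieces are the maps $N^\sigma$ of the activation regions. So they are small and finite in number, the closed sets $R_f$ cover $\mathbb R^n$, and $N=f$ on $R_f$.

The rank depends only on the function computed. It is at most $n$. It is also at most the number of ReLU nodes, since $N$, apart from an affine summand, depends on $x$ through one linear form per ReLU node. It can be far smaller than both. The network of depth two computing
$$\sum_{i=1}^n\mathrm{ReLU}\bigl(\max(0,\,1-|t-3i|)-\mathrm{ReLU}(x_i)\bigr) \tag{3}$$
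has $n+1$ inputs and at least $2^n$ activation regions. Its rank is two, because near any point at most one summand is non-zero.

### 3.1. Networks of small rank are easy

The spaces $W(x)$ may differ from point to point, so a network of small rank need not factor through a space of small dimension. We show that all sets $I(x)$ nevertheless occur on one subspace whose dimension is the rank. We begin with a local observation.

**Lemma 3.2.** Every $x$ is the centre of an open ball $U$ with the following properties: $I(y)\subseteq I(x)$ for all $y\in U$, and $I(y+h)=I(y)$ whenever $y,y+h\in U$ and $h\in W(x)^\perp$.

*Proof.* Choose $U$ disjoint from the closed sets $R_f$ with $f\notin I(x)$. This gives the first property.

Let $h\in W(x)^\perp$. The vector $d=Df\,h$ is the same for all $f\in I(x)$. If $y,y+h\in U$, the continuous function $t\mapsto N(y+th)-td$ on $[0,1]$ takes its values in the finite set $\{f(y):f\in I(x)\}$. It is therefore constant, and $N(y+h)=N(y)+d$. Consequently, if $N$ equals some $f\in I(x)$ on an open set $O$ with $O,O+h\subseteq U$, it also equals $f$ on $O+h$. Hence $I(y)\subseteq I(y+h)$, and the converse follows by symmetry. ∎

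**Lemma 3.3.** Let $E$ be a linear subspace with $E+W(x)^\perp=\mathbb R^n$ for all $x$.

1. If $y\in E$ and $f\in I(y)$, then there are points $y'\in E$ arbitrarily close to $y$ with $I(y')=\{f\}$.
2. For every $x\in\mathbb R^n$ there is $y\in E$ with $I(y)=I(x)$.

*Proof.* Let $y\in E$. By assumption there is a linear map $\pi:\mathbb R^n\to W(y)^\perp$ with $w-\pi(w)\in E$ for all $w$. If $y_i\to y$, the points $y_i'=y_i-\pi(y_i-y)$ lie in $E$ and converge to $y$. By Lemma 3.2,
$$I(y_i')=I(y_i)\quad\text{for all large } i. \tag{4}$$
Taking the $y_i$ from the interior of $\{N=f\}$ proves the first claim.

For the second, let $X$ be the closure of $\{y: I(y)=I(x)\}$. Choose $x'\in X$ such that $I(x')$ is maximal under inclusion. The set on which all pieces from $I(x')$ agree is the affine space $A=x'+W(x')^\perp$. The set
$$Z=\{y\in X: I(y)\supseteq I(x')\}$$
is non-empty, closed and contained in $A$.

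We show that $Z$ is also open in $A$. Let $y\in Z$. By maximality, $I(y)=I(x')$ and thus $W(y)=W(x')$. Write $y=\lim y_i$ with $I(y_i)=I(x)$. For every sufficiently short $h\in W(x')^\perp$, Lemma 3.2 gives $I(y+h)=I(y)$, and $I(y_i+h)=I(x)$ for large $i$. Hence $y+h\in Z$.

Since $A$ is connected, $Z=A$. By assumption $E$ meets $A$, and so it meets $X$. Some point of $E$ is therefore a limit of points $y_i$ with $I(y_i)=I(x)$, and (4) completes the proof. ∎

A random subspace of dimension $\operatorname{rk}N$ would do. To stay deterministic we use a matrix of the type employed by Gabizon and Raz [6].

**Lemma 3.4.** Given $N$ and $\kappa$ with $\max(1,\operatorname{rk}N)\le\kappa\le n$, one can compute in polynomial time a subspace $E$ of dimension at most $\kappa$ that satisfies the assumption of Lemma 3.3, and on which no non-zero function $z_v^\sigma$ vanishes identically.

*Proof.* Let $E$ be spanned by the columns of the $n\times\kappa$ matrix $V(t)=(t^{ij})_{i,j\ge1}$, for an integer $t$ chosen below.

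Let $\dim W(x)=r\ge1$, and let $G$ be a small integer matrix whose rows form a basis of $W(x)$. We have $E+W(x)^\perp=\mathbb R^n$ if the first $r$ columns of $GV(t)$ have a non-zero determinant. This determinant is a non-zero polynomial in $t$. Indeed, after row operations the last non-zero entries of the rows of $G$ are in positions $p_1<\dots<p_r$. Entry $(a,j)$ of $GV(t)$ then has degree $jp_a$. By the rearrangement inequality, the identity is the only permutation contributing a term of maximal degree.

If a non-zero function $z_v^\sigma(x)=g\cdot x+b$ vanishes on $E$, then $b=0$ and $t$ is a root of the non-zero polynomial $\sum_i g_it^i$.

After clearing denominators, all these polynomials have small integer coefficients. A non-zero integer root divides the lowest non-zero coefficient. So $t=2^{P(s)}$, for a suitable fixed polynomial $P$, is a root of none of them. ∎

**Theorem 3.5.** Let $N$ have size $s$ and depth $L$, and let $\kappa\ge\max(1,\operatorname{rk}N)$. Then $N$ has at most $(2s+1)^{\kappa L}$ pieces. Given $\kappa$, every instance $(N,\varphi_{\rm in},\varphi_{\rm out})$ of REACH can be decided in time $s^{O(\kappa L)}(|\varphi_{\rm in}|+|\varphi_{\rm out}|)^{O(1)}$.

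*Proof.* We may assume $\kappa\le n$. Compute $E$ by Lemma 3.4.

First, we list the patterns of the points of $E$. Once the signs in the earlier layers are fixed, the inputs to the next layer are at most $s$ affine functions. On a space of dimension at most $\kappa$, these have at most $\sum_{i\le\kappa}\binom si2^i\le(2s+1)^\kappa$ sign vectors. So there are at most $(2s+1)^{\kappa L}$ patterns. We find them node by node, discarding partial patterns whose linear system has no solution in $E$.

Second, for each listed pattern $\tau$ we compute
$$I_\tau=\{N^\sigma:\ \sigma\text{ is listed},\ C_\sigma\text{ is open},\ \tau\preceq\sigma\}.$$
We claim that $I_\tau=I(y)$ for $y\in E\cap C_\tau$. The inclusion $\subseteq$ follows from (1). Let $f\in I(y)$. By Lemma 3.3 there is $y'\in E$ with $I(y')=\{f\}$, so close to $y$ that all non-zero signs of $\tau$ persist. Then $N=f$ near $y'$. By Lemma 3.4, a slight move within $E$ takes $y'$ into an activation region $C_\sigma$. We get $\tau\preceq\sigma$ and $N^\sigma=f$, which proves the claim.

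By the second part of Lemma 3.3, every set $I(x)$ with $x\in\mathbb R^n$ is one of the $I_\tau$. In particular, every piece is $N^\sigma$ for a listed $\sigma$. This bounds the number of pieces.

Third, let $B$ be a number of polynomial length such that the instance, if positive, has a solution in $[-B,B]^n$. For each listed $\tau$, pick $f\in I_\tau$ and consider the polytope
$$Q_\tau=\{x\in[-B,B]^n:\ \varphi_{\rm in}(x),\ \varphi_{\rm out}(f(x)),\ f'(x)=f(x)\text{ for all }f'\in I_\tau\}.$$
If it is non-empty, compute its lexicographically least point by linear programming. Evaluate $N$ to test whether this point is a solution, and accept if one of the tests succeeds.

The running time is as stated, and only positive instances are accepted. Suppose the instance is positive. Its solutions in $[-B,B]^n$ form a non-empty compact set, with a lexicographically least element $x^*$. Take $\tau$ with $I_\tau=I(x^*)$. Then $x^*\in Q_\tau\subseteq x^*+W(x^*)^\perp$. By Lemma 3.2, $N=f$ at all points of $Q_\tau$ near $x^*$, so these points are solutions. If $Q_\tau$ had a point lexicographically smaller than $x^*$, then by convexity it would have such points arbitrarily close to $x^*$. This contradicts the choice of $x^*$. Hence the algorithm tests $x^*$ and accepts. ∎

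### 3.2. Networks of large rank are hard

The discretisation gadget of [19] computes $|x-\frac12|-\frac12$. Up to affine changes, the sum of $q$ such gadgets is the $\ell_1$-norm on a $q$-dimensional cube. We look for this function inside a given network.

**Definition 3.6.** A network $N$ *contains* $\ell_1^q$ if there are a small vector $c$, a small number $\theta$ and a small injective affine map $T:\mathbb R^q\to\mathbb R^n$ with
$$c\cdot N(T(u))=\theta+|u_1|+\dots+|u_q|\qquad\text{for all }u\in[-1,1]^q.$$

Maximising the $\ell_1$-norm over a polytope is a classical NP-hard problem [14]. We need this in the following form.

**Lemma 3.7.** Let $N$ contain $\ell_1^q$. Then $N$ has at least $2^q$ pieces. From $(c,\theta,T)$ and a 3SAT formula $\psi$ with at most $q$ variables, one can compute in polynomial time specifications such that $(N,\varphi_{\rm in},\varphi_{\rm out})$ is positive if and only if $\psi$ is satisfiable.

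*Proof.* At each point of the cube, $c\cdot N(T(u))$ equals $c\cdot f(T(u))$ for some piece $f$. The norm requires a different affine function for each of the $2^q$ orthants, so there are at least $2^q$ pieces.

Let $S$ be an affine left inverse of $T$ and write $u=S(x)$. Let $\varphi_{\rm in}(x)$ state that $x=T(u)$, that $u\in[-1,1]^q$, and that the three literals of each clause sum to at least $-1$. Here the $j$-th variable is read as $u_j$ and its negation as $-u_j$. Let $\varphi_{\rm out}(y)$ be $c\cdot y\ge\theta+q$. This forces $u\in\{-1,1\}^q$, so the solutions correspond exactly to the models of $\psi$. ∎

**Definition 3.8.** A network $N$ has an *$r$-crossing* at $y$ if, for all $h$ near $0$,
$$N(y+h)=N(y)+Jh+\sum_j \mathrm{ReLU}(w_j\cdot h)\,a_j. \tag{5}$$
Here $J$ is a matrix, the $a_j\in\mathbb R^m$ are non-zero, and the $w_j\in\mathbb R^n$ are non-zero, pairwise non-parallel and span a space of dimension $r$. The crossing is *independent* if the $w_j$ are linearly independent.

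An independent crossing differs from the norm in two ways. Its terms may have different signs, and it has a linear part, which the output specification cannot subtract. The first costs half of the directions and the second costs one more.

**Lemma 3.9.** A network with an independent $k$-crossing contains $\ell_1^{\lfloor k/2\rfloor}$.

*Proof.* Let $q=\lfloor k/2\rfloor$, and assume $q\ge1$. We first make the data in (5) small. As long as no non-zero $z_v(y)$ changes its sign, $N(y+h)-N(y)$ equals a positively homogeneous function of $h$ that depends only on the pattern of $y$. So we may replace $y$ by a small point of the same cell. The non-zero values $z_v(y)$ are then at least $2^{-\mathrm{poly}(s)}$ in absolute value, and the $z_v$ have Lipschitz constants at most $2^{\mathrm{poly}(s)}$. Hence (5) holds on a ball of radius $2^{-\mathrm{poly}(s)}$. By independence, $J$ and all $J+a_jw_j^{\mathsf T}$ are linear parts of pieces, and thus small. Rescale each $w_j$ by a positive factor so that one of its entries is $\pm1$. Then $w_j$ and $a_j$ are small.

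Choose $c=(1,t,\dots,t^{m-1})$ with $t\in\{0,\dots,km\}$ such that all $\beta_j=c\cdot a_j/2$ are non-zero. Choose small vectors $d_j$ with $w_j\cdot d_j=1$ and $w_i\cdot d_j=0$ for $i\ne j$. There are small numbers $\theta_0$, $\gamma_j$ and $\rho>0$ such that
$$c\cdot N\Bigl(y+\sum_{j=1}^kt_jd_j\Bigr)=\theta_0+\sum_{j=1}^k\bigl(\gamma_jt_j+\beta_j|t_j|\bigr)\qquad\text{whenever all }|t_j|\le\rho.$$

At least $q$ of $\beta_1,\dots,\beta_{k-1}$ have the same sign. After renumbering, and negating $c$ if necessary, $\beta_1,\dots,\beta_q>0$. Since $\beta_k\neq0$, there is $\epsilon\in\{-1,1\}$ with $\mu=\gamma_k+\epsilon\beta_k\ne0$. For $u\in[-1,1]^q$ put
$$t_j=\frac{\eta u_j}{\beta_j}\ \ (j\le q),\qquad t_j=0\ \ (q<j<k),\qquad t_k=\frac{\epsilon\rho}2-\frac1\mu\sum_{j\le q}\gamma_jt_j .$$
For a suitable $\eta=2^{-\mathrm{poly}(s)}$, all $|t_j|\le\rho$ and $t_k$ has sign $\epsilon$. The $k$-th summand is then $\mu t_k$, and it cancels the linear terms. The total is $\theta_0+\mu\epsilon\rho/2+\eta\sum_j|u_j|$. Dividing $c$ by $\eta$ proves the lemma. ∎

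In a general crossing, many more than $r$ hyperplanes pass through $y$, and we cannot delete the nodes that are in the way. We can, however, move away from $y$ while staying on some of the hyperplanes. The remaining ones are those whose normals lie in the span of the chosen normals. So we need many independent normals whose span contains no other normal.

**Hansen's theorem** [12]**.** *Let $X$ be a finite set of non-zero, pairwise non-parallel real vectors spanning a space of dimension $r\ge3$. Then some subset of $X$ spans a subspace $G$ of dimension $r-1$ such that all vectors of $X\cap G$ but one lie in a subspace $H\subset G$ of dimension $r-2$.*

For $r=3$ this is the Sylvester–Gallai theorem. The first half of the next lemma is a known consequence, see Bonnice and Edelstein [1]. The second half is an algorithmic substitute that loses a logarithmic factor.

**Lemma 3.10.** Let $X$ consist of $M\ge1$ non-zero, pairwise non-parallel real vectors spanning a space of dimension $r$. There is a linearly independent $S\subseteq X$ with $X\cap\operatorname{span}S=S$ and $|S|\ge r/2$. For rational vectors, such a set with $|S|\ge r/(1+\log M)$ can be found in polynomial time.

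*Proof.* Let $H$ be spanned by vectors of $X$. Suppose that $w\in X\setminus H$ is the only vector of $X$ in $(H+\mathbb Rw)\setminus H$. If $S'\subseteq X\cap H$ is independent and $X\cap\operatorname{span}S'=S'$, then $S'\cup\{w\}$ has the same two properties. We may therefore recurse into $X\cap H$, and it suffices to find such a pair $(H,w)$ with $H$ of large dimension.

For $r\ge3$, Hansen's theorem gives a pair with $\dim H=r-2$. For $r\le2$, take $H=\{0\}$ and any $w$. This proves the first claim.

For the second, we maintain subspaces $H\subset G$ spanned by vectors of $X$, with $\dim G=\dim H+1$. Initially $G=\operatorname{span}X$. Suppose that $Y=X\cap(G\setminus H)$ has two elements $w,w'$. Then $w'=\lambda w+h$ with $h\in H$, and $h\ne0$ because $w$ and $w'$ are not parallel. Take a basis of $H$ from $X$ and omit a basis vector on which $h$ has a non-zero coefficient. The others span a space $H'$ that does not contain $h$.

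The spaces $H'+\mathbb Rw$ and $H'+\mathbb Rw'$ are different, and they meet each other and $H$ exactly in $H'$. Their vectors from $X\setminus H'$ thus form two disjoint subsets of $Y$. Replace $H$ by $H'$, and $G$ by the space with the smaller subset. This at least halves $|Y|$. After at most $\log M$ steps we have $|Y|=1$ and $\dim H\ge r-1-\log M$. ∎

**Lemma 3.11.** A network with an $r$-crossing contains $\ell_1^{\lfloor r/4\rfloor}$.

*Proof.* Apply Lemma 3.10 to the vectors $w_j$ in (5). No $w_j\notin S$ lies in $\operatorname{span}S$. So there is an arbitrarily short $h$ orthogonal to $S$ and to no other $w_j$. Near $y+h$ the terms outside $S$ are affine, and $N$ has an independent $|S|$-crossing there. Now use Lemma 3.9 and $\lfloor|S|/2\rfloor\ge\lfloor r/4\rfloor$. ∎

This settles the case of one hidden layer, with no assumption on weights or biases.

**Theorem 3.12.** Every network $N$ of depth one and rank $\kappa$ contains $\ell_1^{\lfloor\kappa/4\rfloor}$. From $N$ one can compute in polynomial time both $\kappa$ and a triple $(c,\theta,T)$ as in Definition 3.6 for $q=\lfloor\kappa/(2+2\log s)\rfloor$.

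*Proof.* Using (2), write $N(x)$ as an affine map plus $\sum_j\mathrm{ReLU}(w_j\cdot x+b_j)\,a_j$, with non-zero $a_j$ and $w_j$ and pairwise different hyperplanes $w_j\cdot x+b_j=0$. Let the span of the $w_j$ have dimension $r$. Every $W(x)$ lies in this span, so $\kappa\le r$.

Intersect $r$ of the hyperplanes with independent normals. At a point $y$ of the intersection, $N$ has an $r$-crossing. Passing through the $j$-th hyperplane alone changes the linear part by $a_jw_j^{\mathsf T}$. So $W(y)$ contains the normals of all hyperplanes through $y$, and $\kappa=r$. The first claim now follows from Lemma 3.11.

For the second claim, use the algorithm of Lemma 3.10. The vector $h$ in Lemma 3.11 can be taken as a multiple of $\sum_it^{i}e_i$, where the $e_i$ form a basis of $S^\perp$ and $1\le t\le s^2+1$. The construction in Lemma 3.9 takes polynomial time once small data for (5) are given. ∎

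In deeper networks, the bends of different layers can coincide. We exclude this by a weak form of a familiar transversality condition [8, 9, 11, 16]. It places no restriction on the first layer.

**Definition 3.13.** A network is *regular* if the following holds for every pattern $\sigma$ with $C_\sigma\neq\emptyset$. Let $g_v$ be the gradient of $z_v^\sigma$. In every linear relation $\sum_{v:\sigma_v=0}\lambda_vg_v=0$, we have $\lambda_v=0$ for all $v$ with $\mathrm{lay}(v)\ge2$.

All networks of depth one are regular. For the others, the usual genericity argument applies.

**Lemma 3.14.** Consider a network with $M$ ReLU nodes. Fix all its parameters except the biases of the ReLU nodes in layers $2,\dots,L$. The choices of these biases for which the network is not regular lie on at most $3^M$ hyperplanes.

*Proof.* The gradients $g_v$ depend only on $\sigma$ and the weights. For each $\sigma$ that admits a forbidden relation, fix one. The function $\sum_v\lambda_vz_v^\sigma$ is constant in $x$, and its value is an affine function of the biases. If $C_\sigma\neq\emptyset$, this value is zero. Let $v$ be a node of maximal layer with $\lambda_v\ne0$. Then $\mathrm{lay}(v)\ge2$, and the bias of $v$ has coefficient $\lambda_v$ in this equation. So the equation defines a hyperplane. ∎

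In particular, if these biases are drawn independently and uniformly from sets of at least $3^M/\varepsilon$ numbers, however close together, the network is regular with probability at least $1-\varepsilon$.

The next lemma reduces deep networks to shallow ones. The difficulty is that later layers may mask the bends of an earlier one. We show that they cannot mask too many at the same time.

**Lemma 3.15.** A regular network of depth $L$ and rank $\kappa\ge1$ has an $r$-crossing with $r\ge\kappa/(2^L-1)$.

*Proof.* Take $x$ with $\dim W(x)=\kappa$, and let $K$ be the set of ReLU nodes with $z_v(x)=0$. Near $x$ all other nodes keep their signs and can be eliminated. This gives $N(x+h)=N(x)+F(h)$ for $h$ near $0$, where
$$F(h)=Jh+\sum_{v\in K}\mathrm{ReLU}(Z_v(h))\,a_v,\qquad Z_v(h)=g_v\cdot h+\sum_{\mathrm{lay}(u)<\mathrm{lay}(v)}c_{vu}\,\mathrm{ReLU}(Z_u(h)).$$
All nodes range over $K$, and the $g_v$ are the gradients from Definition 3.13 for the pattern of $x$.

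Delete the first-layer nodes with $g_u=0$, and merge those with parallel $g_u$ by (2). This preserves the form of the equations. It changes each later $g_v$ by a combination of first-layer vectors, so the condition of Definition 3.13 still holds.

*Which nodes affect the output.* For $\xi\in\{0,1\}^K$ define, from the last layer backwards,
$$\alpha_u(\xi)=a_u+\sum_{\mathrm{lay}(v)>\mathrm{lay}(u)}\xi_v\,c_{vu}\,\alpha_v(\xi).$$
Each component of $\alpha_u$ is a multilinear polynomial of degree at most $L-\mathrm{lay}(u)$. Suppose that $\mathrm{ReLU}(Z_v(h))=\xi_vZ_v(h)$ for all $v$ with $\mathrm{lay}(v)>i$. Substituting one layer after the other gives
$$F(h)=Jh+\sum_{\mathrm{lay}(v)>i}\xi_v\,(g_v\cdot h)\,\alpha_v(\xi)+\sum_{\mathrm{lay}(u)\le i}\mathrm{ReLU}(Z_u(h))\Bigl(a_u+\sum_{\mathrm{lay}(v)>i}\xi_vc_{vu}\alpha_v(\xi)\Bigr). \tag{6}$$
For $u$ in layer $i$, the last bracket is $\alpha_u(\xi)$.

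Call $v$ *visible* if $\alpha_v(\xi)\ne0$ for some $\xi$. Every piece in $I(x)$ agrees with $N$ on an open set near $x$. On some open subset, a single $\xi$ satisfies the assumption of (6) with $i=0$. The linear part of the piece is thus $J+\sum_v\xi_v\alpha_v(\xi)g_v^{\mathsf T}$. Hence $W(x)$ lies in the span of the $g_v$ with $v$ visible.

*Choosing a layer.* Let $d_i$ be the dimension spanned by the $g_v$ of the visible nodes in layer $i$. We have $\sum_id_i\ge\kappa$ and $\sum_i2^{L-i}=2^L-1$. So there is a layer $i$ with
$$d_i\ge2^{L-i}\kappa/(2^L-1).$$
Pick $d_i$ visible nodes in this layer with independent $g_v$. A non-zero multilinear polynomial of degree at most $d$ is non-zero on at least a $2^{-d}$ fraction of the Boolean cube [17]. By averaging, there is one $\xi$ such that $\alpha_v(\xi)\ne0$ for at least $\kappa/(2^L-1)$ of the picked nodes.

*Isolating the layer.* We construct a point $h^*$ at which

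- $Z_v(h^*)\neq0$ if $\mathrm{lay}(v)<i$,
- $Z_v(h^*)=0$ if $\mathrm{lay}(v)=i$,
- $Z_v(h^*)=2\xi_v-1$ if $\mathrm{lay}(v)>i$.

If $i=1$, start from $h_0=0$. Otherwise start from an $h_0$ that is orthogonal to no first-layer $g_u$. This meets the requirements on the first layer, and they persist when we add a vector orthogonal to all first-layer $g_u$. By regularity, such additions give the numbers $g_v\cdot h$ with $\mathrm{lay}(v)\ge2$ any values we like. Layer by layer, we prescribe these values so that the $Z_v$ meet the requirements.

The $Z_v$ are positively homogeneous, so we can scale $h^*$ down without changing signs until $N(x+\cdot)=N(x)+F$ near $h^*$. There, (6) applies and all nodes before layer $i$ are linear. For $u$ in layer $i$ and $h$ near $0$ we get $Z_u(h^*+h)=w_u\cdot h$, where $w_u-g_u$ is a combination of vectors $g_{u'}$ from earlier layers. If $i=1$, then $w_u=g_u$, and these vectors are non-zero and pairwise non-parallel. If $i>1$, all $w_u$ are linearly independent by regularity.

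In both cases (6) has the form (5) at $x+h^*$, with one term for each $u$ in layer $i$ that satisfies $\alpha_u(\xi)\ne0$. At least $\kappa/(2^L-1)$ of the corresponding $w_u$ are independent. ∎

Lemmas 3.15, 3.11 and 3.7 together give our lower bound.

**Theorem 3.16.** Every regular network $N$ of depth $L$ and rank $\kappa$ contains $\ell_1^q$ for
$$q=\left\lfloor\frac{\kappa}{4(2^L-1)}\right\rfloor.$$
Hence $N$ has at least $2^q$ pieces. Given advice of length $\mathrm{poly}(|N|)$ that depends only on $N$, 3SAT on $q$ variables reduces in polynomial time to REACH on the unchanged network $N$.

### 3.3. The classification

The two bounds now combine to a statement about arbitrary classes. We assume no closure properties, and not even that the class is decidable.

**Theorem 3.17.** Assume non-uniform ETH. Let $\mathcal C$ be any class of networks of depth one or, more generally, any class of regular networks of bounded depth. The following are equivalent.

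1. REACH$(\mathcal C)$ is solvable in quasi-polynomial time.
2. The rank of the networks in $\mathcal C$ is polylogarithmic in their size.
3. The number of pieces of the networks in $\mathcal C$ is quasi-polynomial in their size.

Moreover, REACH$(\mathcal C)$ is solvable in polynomial time if the rank is bounded, and only if the rank is $O(\log|N|)$.

*Proof.* By Theorem 3.5, (2) implies (1) and (3), and bounded rank implies polynomial time. By Theorem 3.16, (3) implies (2).

Assume (1). Let $N\in\mathcal C$ have size $s$, and let $q\le s$ be as in Theorem 3.16. Combine the reduction with the algorithm for REACH$(\mathcal C)$, and hard-wire $N$ and the advice. This gives a circuit of size quasi-polynomial in $s$ that decides 3SAT on $q$ variables. By the hypothesis, either $q$ is below a fixed constant or this size is at least $2^{\delta q}$. So $q$ is polylogarithmic in $s$. Since the depth is bounded, so is the rank. For a polynomial algorithm, the same argument gives $q=O(\log s)$. ∎

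For classes that can produce exponentially many pieces, no hypothesis is needed.

**Corollary 3.18.** Let $\mathcal C$ be as in Theorem 3.17. Suppose that for every $k$ it contains a network of size $k^{O(1)}$ with at least $2^k$ pieces. Then REACH$(\mathcal C)$ is NP-complete under polynomial-time many-one reductions with polynomial advice. If these networks have depth one and can be produced in time $k^{O(1)}$, no advice is needed.

*Proof.* By Theorem 3.5, the $k$-th network has rank $\Omega(k/\log k)$. For a formula with $q$ variables and $q$ large, take $k=q^2$ and apply Theorem 3.16. In the second case apply Theorem 3.12 and Lemma 3.7. ∎

In terms of the rank, the bounds for polynomial time leave little room. Networks with $O(\log s)$ ReLU nodes form a polynomial class, and their rank can be logarithmic. In the other direction, the exponent in Theorem 3.5 cannot be lowered to $o(\kappa)$ at depth one under ETH. This follows from $\kappa\le n$ and the lower bound in [4].

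Both assumptions of Theorem 3.17 are needed. To see this for the depth, compute the maximum of $n=2^L$ inputs by a binary tree of operations $b+\mathrm{ReLU}(a-b)$. Under every pattern, the gradients $g_v$ are differences of unit vectors along the edges of a spanning tree on the inputs. So the network is regular. It has rank $n-1$ but only $n$ pieces, and REACH amounts to $n$ linear programs. This also shows that the loss in Theorem 3.16 must be exponential in $L$. Conversely, networks of unbounded depth with one input have rank at most one, and REACH is NP-hard for them [2, 4].

For regularity, replace $\max(0,1-|t-3i|)$ in (3) by
$$\mathrm{ReLU}(t-(3i-1)t')-2\,\mathrm{ReLU}(t-3it')+\mathrm{ReLU}(t-(3i+1)t')=\max(0,|t'|-|t-3it'|),$$
with a new input $t'$. The network still has depth two. All its pieces now meet at the origin, so its rank is at least $n$. Yet at most one summand is non-zero at any point, and REACH amounts to $O(n)$ linear programs.

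## 4. The classification extends to other specifications

The reduction of Lemma 3.7 stores the formula in the input specification. Sälzer and Lange [19] point out that simplicity of the networks should not be bought with complicated specifications. Section 4.1 addresses this. Section 4.2 goes the other way and shows that richer specifications make regularity unnecessary.

### 4.1. Simple specifications

Simple specifications refer to a particular basis of the input space, and a class can exploit this. For example, a network with one output and non-negative weights is monotone. Its range on a bounded box is found from two corners, whatever its rank. We show that a class of large rank can be tractable only by depending on the basis.

For an invertible rational matrix $B$, let $N\circ B$ be the network obtained by multiplying the first weight matrix of $N$ by $B$. This preserves depth, rank, regularity and the number of pieces. A class is *coordinate-free* if it is closed under this operation.

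**Theorem 4.1.** Assume non-uniform ETH. Let $\mathcal C$ be a coordinate-free class of regular networks of bounded depth with one output. Then the three statements of Theorem 3.17 remain equivalent when REACH$(\mathcal C)$ is restricted to simple specifications.

*Proof.* Only the implication from (1) to (2) needs a new argument. We use the known connection between the $\ell_1$-norm on the image of a cube and MAX-CUT, see [18].

Let $N\in\mathcal C$ contain $\ell_1^q$ through $(c,\theta,T)$, with $q$ as in Theorem 3.16. Let $k=\lfloor\sqrt q\rfloor$, and let $\Pi$ be the set of pairs $i<j$ from $\{1,\dots,k\}$. For $t\in[-1,1]^\Pi$ define $u(t)\in[-1,1]^q$ as follows. The first $k$ coordinates form the vector $\frac1k\sum_{ij}t_{ij}(e_i-e_j)$, where the $e_i$ are the unit vectors. Each pair contributes two further coordinates $(1+t_{ij})/2$ and $(1-t_{ij})/2$. This uses $k^2$ coordinates, and the others are zero. Then
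$$c\cdot N(T(u(t)))=\theta+|\Pi|+\frac1k\Bigl\|\sum_{ij}t_{ij}(e_i-e_j)\Bigr\|_1 .$$
The map $t\mapsto T(u(t))$ is injective and affine, say $x_0+B_0t$. Complete the columns of $B_0$ by unit vectors to an invertible matrix $B$. The network $N\circ B$ lies in $\mathcal C$ and has size $\mathrm{poly}(|N|)$.

Given a graph $G$ on $\{1,\dots,k\}$, consider the inputs $B^{-1}x_0+(t,0)$ with $|t_{ij}|\le1$ for edges and $t_{ij}=0$ for non-edges. They form a box. On this box,
$$\max_t\Bigl\|\sum_{ij}t_{ij}(e_i-e_j)\Bigr\|_1=\max_{\chi\in\{-1,1\}^k}\ \sum_{ij\in E(G)}|\chi_i-\chi_j|,$$
which is twice the size of a maximum cut. So $G$ has a cut with at least $K$ edges if and only if $N\circ B$ reaches $c\cdot y\ge\theta+|\Pi|+2K/k$ from the box. Both specifications are simple.

Unweighted MAX-CUT is NP-complete [7]. So these instances encode 3SAT on $q^{\Omega(1)}$ variables. As in the proof of Theorem 3.17, statement (1) now forces $q$, and hence the rank, to be polylogarithmic in $|N|$. ∎

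### 4.2. Specifications over hidden nodes

Let REACH$^+$ be the variant of REACH in which the output specification may also mention the values of ReLU nodes. Verifiers that represent every node by a variable, such as Reluplex [13], handle such constraints directly. Later layers can now no longer mask earlier ones, and we obtain a result for all networks.

**Theorem 4.2.** Let $N$ be any network of size $s$ and depth $L$ with $P$ activation regions.

1. REACH$^+$ on $N$ is decidable in time $P$ times a polynomial in the size of the instance.
2. Given advice of length $\mathrm{poly}(s)$, 3SAT on $\lfloor\log P/(4L\log(s+1))\rfloor$ variables reduces in polynomial time to REACH$^+$ on $N$.

Hence, under non-uniform ETH, REACH$^+$ is solvable in quasi-polynomial time on a class of networks of polylogarithmic depth if and only if these networks have quasi-polynomially many activation regions.

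*Proof.* For the first claim, enumerate the activation regions node by node. Every non-empty open cell of an initial part of the network contains an activation region, so at most $P$ cells are kept at any time. The closures of the regions cover $\mathbb R^n$, and we solve one linear program for each.

For the second claim we need a counting bound. Suppose that $M$ hyperplanes cut an open convex set, and that the normals of those through any one of its points span a space of dimension at most $r$. Then there are at most $(M+1)^r$ parts. This is clear for $M=0$ and for $r=0$. Otherwise, the last hyperplane adds at most as many parts as the others cut out on it, and there the assumption holds with $r-1$. Induction gives the bound $M^r+M^{r-1}\le(M+1)^r$.

Let $N_i$ be the network that ends with layer $i$ and outputs the values of its ReLU nodes. Let $C$ be an activation region of $N_{i-1}$, with $C=\mathbb R^n$ for $i=1$. On $C$ the inputs to layer $i$ are affine, and the non-constant ones define at most $s$ hyperplanes. Let $r$ be the largest dimension spanned by the normals of those through one point $y\in C$, over all $i$, $C$ and $y$. The counting bound gives $P\le(s+1)^{rL}$.

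Take $i$ and $y$ attaining $r$. Near $y$, each output of $N_i$ is affine or of the form $\mathrm{ReLU}(w\cdot h)$ with $w\neq0$. Merging parallel $w$ by (2) gives an expression of the form (5). No $a_j$ vanishes, because different nodes occupy different output coordinates. So $N_i$ has an $r$-crossing with $r\ge\log P/(L\log(s+1))$. Lemmas 3.11 and 3.7, applied to $N_i$, prove the second claim.

The final statement follows from the two claims by the circuit argument of Theorem 3.17. ∎

## 5. Conclusion and outlook

We determined, up to quasi-polynomial time and under non-uniform ETH, which classes of regular ReLU networks of bounded depth have a tractable reachability problem. They are the classes of polylogarithmic rank or, equivalently, those with quasi-polynomially many linear pieces. This includes every class of networks with one hidden layer. The lower bound holds network by network: any such network of large rank encodes 3SAT on a proportional number of variables, whether it was constructed for this purpose or trained on data. For general linear specifications and this range of networks, the expectation of Sälzer and Lange that there is no expressive tractable class is thus a theorem.

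Three questions remain. First, we locate the boundary of polynomial time only between bounded and logarithmic rank. An exact description needs more information about a network than its rank.

Second, the reduction chooses the direction of the output inequality. If only lower bounds on one fixed output are allowed, further tractable classes appear. One example is given by shallow networks with non-positive output weights, which compute concave functions. A classification of this one-sided problem would have to distinguish convex from concave bends.

Third, our results concern the worst specification for each network, and the hard input sets are tiny polytopes of low dimension. They do not exclude efficient verification of a restricted family of specifications, such as balls around data points. Theorem 4.1 shows that allowing only boxes does not help unless the networks are tied to the input coordinates. A search for expressive and verifiable models should therefore restrict networks and specifications together, and it would be interesting to classify such pairs.
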